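# Polynomial-Time Tag Ranking From Few Images per Tag When the Rank Is Fixed and the Tag Space Is Large

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Low-rank models are used in image annotation so that tags can share their training data. With $m$ tags, $d$ features and rank $r$, about $r(d+m)$ images suffice for a learner that can minimize the ranking error over all matrices of rank $r$. Known efficient learners either ignore the rank and use about $dm$ images, or need a margin or a distributional assumption. We remove this gap for fixed rank and a large tag space. Suppose that each training image carries one observed tag, which is always among the $k$ best under an unknown linear model of rank at most $r$. If $m\ge k(d/\varepsilon)^{c_r}$, where $c_r=(2r)^{O(r)}$, then a randomized polynomial-time algorithm reaches expected ranking error $\varepsilon$ from $O(rm/\varepsilon)$ images. It needs no margin, no assumption on the image distribution, and no model of which tags are missing. The number of images per tag is independent of $d$, and for $r\ge3$ it is optimal up to an absolute constant. The algorithm does not recover the matrix. It exploits the fact that, when tags are numerous, images with a common tag must span a very small volume in the hidden representation.

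***Index Terms*—** Tag ranking, low-rank models, missing tags, sample complexity, Forster transform, polynomial-time learning.

## I. Introduction

Annotation vocabularies are large, and most of their tags are attached to only a few images. A linear predictor on $d$ features cannot in general be trained from so few examples. A common remedy is to assume that the predictors of all $m$ tags form a matrix of small rank $r$, and to train this matrix to place relevant tags before irrelevant ones [1]–[3].

Feng, Feng and Jin [1] support this approach with a generalization bound of order $r(d+m)$, up to logarithms, in place of $dm$. The bound concerns the exact minimizer over matrices of rank $r$. Their algorithm solves a trace norm relaxation, to which the bound does not apply. This leaves the central question open. Can an *efficient* learner use low rank alone to get by with a few images per tag?

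We show that it can when the rank is fixed, the observed tags are correct, and the tag space is large. Assume that the observed tag of each image is among its $k$ best, and that $m\ge k(d/\varepsilon)^{c_r}$ for a constant $c_r$ depending only on $r$. Then $O(r/\varepsilon)$ images per tag give expected ranking error $\varepsilon$ in polynomial time. The weights of the hidden model may be arbitrary real numbers, and its margin may be arbitrarily small. With complete annotations and fixed $r$ and $k$, the result extends to tag spaces of any size: $O(m/\varepsilon)+\mathrm{poly}(d/\varepsilon)$ images suffice.

The key idea is that a large tag space is itself a strong constraint. Take $r$ images with a common tag and map them to the hidden $r$-dimensional space. On the cone that they span, the tag stays among the best $rk$. The cones of different tags therefore overlap little, so nearly all of them are thin. Thinness means that a determinant almost vanishes, and this determinant is a *linear* function of the tensor product of the images.

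Two difficulties remain. First, without a margin, the hidden part of an image can be negligible next to its other features, so the determinant may look small on unrelated images too. We give a random choice of coordinates that exposes it on part of *any* dense set of tuples. Second, polynomially many such choices are needed, and a tag does not have fresh examples for each. We therefore learn a single relation that recognizes tuples with a common tag, and only afterwards specialize it to individual tags.

Section II reviews earlier work. Section III states the main theorem and gives the algorithm and its analysis. Section IV proves the matching lower bound and treats tag spaces of any size. Section V concludes.

## II. Related Work

### A. Low-Rank Tag Ranking

Low-rank annotation models are usually trained by nonconvex heuristics [2] or by trace norm regularization [1], [3]. Counting sign patterns gives margin-free guarantees for exact rank-constrained minimization [4], but no efficient algorithm. Guarantees for convex relaxations depend on a norm or a margin [3], [5]. These can be poor at constant rank, since sign matrices realizable in dimension three can force a polynomially small margin [6]. With complete annotations, linear programming avoids margins but ignores the rank, and uses $\tilde O(dm/\varepsilon)$ images. Training from one observed tag per image was studied empirically in [7].

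### B. Learning a Shared Representation

Multitask learning asks the same question for general prediction tasks [8]. Efficient methods that use few examples per task are known for regression with Gaussian or sub-Gaussian features [9], [10], and for large-margin halfspaces on a shared set of coordinates [11].

The closest work is by Aliakbarpour *et al.* [12]. They prove that $r+2$ examples per task suffice to learn a shared linear representation for halfspaces, under any distribution and without a margin. Their learner minimizes the number of unrealizable tasks over all representations, and their guarantee is statistical. We also learn from small groups of examples, but in polynomial time. Our method needs each image to have few relevant tags, so it does not solve their general problem. To our knowledge, it is the first efficient learner for low-rank tag ranking that uses $o(d)$ images per tag with no margin or distributional assumption.

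Several of our tools are borrowed. Forster's transform [13] was introduced as a tool for margin-free noisy halfspace learning in [14] and [15]. We use Gurvits' inequality [16] to compare several coordinate systems. Step 4 below is a form of dependent random choice [17]. Our elementary test is a regularized leverage score, as in support estimation with Christoffel functions [18]. Describing a tag by a short sequence of its examples resembles the fingerprints of the hypergraph container method [19].

## III. Tag Ranking by Volume Tests

### A. A Framework for Ranking With One Observed Tag

Images are vectors in $\mathbb Q^d$ whose coordinates have bit length at most $b$. The unknown matrix $W=[\mathbf w_1,\dots,\mathbf w_m]\in\mathbb R^{d\times m}$ has rank at most $r$, where $1\le r\le d$. Write $\mathbf w_j=V^\top\mathbf a_j$ with $V\in\mathbb R^{r\times d}$. The position of tag $j$ at a point $\mathbf z\in\mathbb R^r$ is

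$$\mathrm{pos}_j(\mathbf z)=\bigl|\{l:\mathbf a_l^\top\mathbf z\ge\mathbf a_j^\top\mathbf z\}\bigr|.$$

Examples are independent pairs $(\mathbf x,y)$ of an image and one tag. Our only assumption on their distribution is that, with probability one,

$$\mathrm{pos}_y(V\mathbf x)\le k.\tag{1}$$

Which of the best $k$ tags is observed may depend on the image in any way. Let $\mu$ be the law of $\mathbf x$, let $p_j=\Pr(y=j)$, and let $\mu_j$ be the law of $\mathbf x$ given $y=j$.

The *ranking error* of a ranker is the expected fraction of the $m$ tags that it places before $y$, for a fresh pair $(\mathbf x,y)$. Expectations include the training sample and the coins of the algorithm.

***Theorem 1:*** For every $r$ there is a constant $c_r=(2r)^{O(r)}$ with the following property. Suppose that (1) holds, that $0<\beta\le\varepsilon\le1/2$, and that

$$m\ge k\,(d/\beta)^{c_r}.\tag{2}$$

Then a randomized algorithm uses at most $12rm/\varepsilon$ examples and outputs a rule that assigns a shortlist $\mathcal L(\mathbf x)$ of tags to each image, such that

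$$\Pr\bigl(y\notin\mathcal L(\mathbf x)\bigr)\le\varepsilon,\qquad \mathrm E\,|\mathcal L(\mathbf x)|\le\beta m.$$

Training and prediction take time polynomial in $m$ and $b$. In particular, ranking the shortlist first gives ranking error at most $\varepsilon+\beta$.

The number of examples does not depend on $\beta$. The shortlist can thus be made polynomially smaller than the tag space, as far as (2) allows, without more data.

We first remove a degeneracy. Append to every training and test image an independent vector $\mathbf g$ drawn uniformly from $\{1,\dots,\Lambda\}^r$, where $\Lambda$ is specified below. In the analysis, replace $V$ by $[V,\tau I]$. There are finitely many possible images, so a sufficiently small $\tau>0$ preserves all strict score inequalities and hence (1). The algorithm does not use $\tau$. We keep the notation $\mathbf x,V,\mu,d$ for the enlarged objects, where $d$ has at most doubled. Every image is now nonzero, and

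$$\mu\{\mathbf x:\mathbf v^\top V\mathbf x=0\}\le1/\Lambda\quad\text{for every nonzero }\mathbf v\in\mathbb R^r.\tag{3}$$

Indeed, after all other randomness is fixed, at most one value of a suitable coordinate of $\mathbf g$ solves the equation.

### B. Learning to Recognize a Common Tag

Fix a set $\mathcal J$ of tags with $p_j>0$. A *tag tuple* is obtained by choosing $j$ uniformly from $\mathcal J$ and drawing $r$ independent images from $\mu_j$. We will learn a set $R$ of ordered $r$-tuples that contains almost every tag tuple and almost no tuple of independent images.

A *normalizer* is a pair $\nu=(H,A)$, where $H\subseteq\mathbb R^d$ is a subspace of dimension $h\ge1$ and $A:H\to\mathbb R^h$ is an invertible linear map. It sends $\mathbf x\in H$ to $\hat{\mathbf x}=A\mathbf x/\|A\mathbf x\|$, and every other image to $\hat{\mathbf x}=0$.

***Theorem 2 (Forster Decomposition [14], [15]):*** Given a nonempty finite multiset $X$ of nonzero vectors in $\mathbb Q^d$, a polynomial-time algorithm finds, with probability at least $3/4$, a rational normalizer such that

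$$|X\cap H|\ge\frac hd|X|,\qquad \frac1{|X\cap H|}\sum_{\mathbf x\in X\cap H}\hat{\mathbf x}\hat{\mathbf x}^\top\succeq\frac1{2h}I.$$

Given normalizers $\nu_1,\dots,\nu_r$, define

$$\Phi(\mathbf x_1,\dots,\mathbf x_r)=\hat{\mathbf x}_1\otimes\cdots\otimes\hat{\mathbf x}_r,$$

where $\nu_i$ is applied to the $i$th image. This vector has norm at most one and dimension at most $d^r$.

The normalizers will be computed on the following sets. An *$i$-anchor* is an array

$$\omega=(P_1,\dots,P_{i-1},\mathbf x_{i+1},\dots,\mathbf x_r),$$

in which each $P_s$ is a list of $r$ images. In a random anchor, all images are independent draws from $\mu$. The *link* of $\omega$ in $R$ is

$$B(\omega)=\bigl\{\mathbf x:\ P_1\times\cdots\times P_{i-1}\times\{\mathbf x\}\times\{\mathbf x_{i+1}\}\times\cdots\times\{\mathbf x_r\}\subseteq R\bigr\}.$$

For $0<\alpha\le1/2$, set

$$\delta_0=\alpha,\qquad \delta_i=\Bigl(\frac{\delta_{i-1}}{64d}\Bigr)^{2r},\qquad\delta=\delta_r,$$

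$$\kappa=(4dr)^{-r},\qquad\lambda=\frac13\Bigl(\frac\kappa r\Bigr)^r,$$

$$J=\Bigl\lceil\frac{2r^r}{\alpha\delta^3}\Bigr\rceil,\qquad n_0=\Bigl\lceil\frac{c_0d^4}{\delta^2}\Bigr\rceil,\qquad\Lambda=\Bigl\lceil\frac{9d}\delta\Bigr\rceil.$$

Here $c_0$ is a sufficiently large absolute constant.

---

**Algorithm 1** Learning the Relation $R$

**Input:** $\alpha$, an integer $N$, independent images from $\mu$, and $JN$ independent tag tuples.

**Initialize:** $R$ is the set of all $r$-tuples.

**Repeat $J$ times:**

1. For $i=1,\dots,r$, draw a random $i$-anchor $\omega$ and $n_0$ images from $\mu$. Apply Theorem 2 to those images that lie in $B(\omega)$, and call the result $\nu_i$. If there are none, or the computation fails, skip the round.
2. Take $N$ fresh tag tuples, with vectors $\Phi_1,\dots,\Phi_N$, and put $G=\lambda I+\sum_l\Phi_l\Phi_l^\top$.
3. Remove from $R$ every tuple with $\Phi^\top G^{-1}\Phi>1$.

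**Output:** $R$, stored as the list of tests from line 3.

---

***Theorem 3:*** Suppose that (1) and (3) hold and that $|\mathcal J|\ge2Nrk(6r)^r/\lambda$. Then the output of Algorithm 1 satisfies

$$\Pr(\text{a fresh tag tuple is not in }R)\le\frac{2Jd^r}{N+1},\qquad \mathrm E\,\mu^r(R)\le2\alpha.$$

*Proof:* The first step proves the first bound. The other four show that a round removes a noticeable part of $R$ whenever $\mu^r(R)\ge\alpha$.

*1) Step 1: Tag tuples pass the tests.* Fix the normalizers of a round. Let $\Phi_0$ be the vector of a fresh tag tuple, and put $G'=G+\Phi_0\Phi_0^\top$. We have

$$\sum_{l=0}^N\Phi_l^\top G'^{-1}\Phi_l=\mathrm{tr}\bigl(G'^{-1}(G'-\lambda I)\bigr)\le d^r.$$

The $N+1$ terms are exchangeable, so each has expectation at most $d^r/(N+1)$. By the Sherman–Morrison formula, $\Phi_0^\top G^{-1}\Phi_0>1$ exactly when $\Phi_0^\top G'^{-1}\Phi_0>1/2$. Markov's inequality and a union bound over the rounds give the first bound.

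*2) Step 2: The hidden determinant is small on tag tuples.* Fix any normalizers $\nu_i=(H_i,A_i)$, and put $M_i=VA_i^{-1}$. Let $F$ be the tensor defined by

$$\langle F,\xi_1\otimes\cdots\otimes\xi_r\rangle=\det(M_1\xi_1,\dots,M_r\xi_r).$$

Suppose that $F\neq0$, and let $f=F/\|F\|$, with the Euclidean norm. For $j\in\mathcal J$, let $\gamma_j$ be the maximum of $|\langle f,\Phi\rangle|$ over all tuples of images in the support of $\mu_j$. We claim that

$$\sum_{j\in\mathcal J}\gamma_j\le rk(6r)^r.\tag{4}$$

The $r$ images of a tuple are measured in different coordinate systems. The following result lets us place them in one ellipsoid.

***Theorem 4 (Gurvits [16]):*** Let $Q_1,\dots,Q_r$ be positive semidefinite $r\times r$ matrices. The coefficient of $t_1\cdots t_r$ in $\det(\sum_it_iQ_i)$ is at least

$$\frac{r!}{r^r}\ \inf_{t_1,\dots,t_r>0}\frac{\det(\sum_it_iQ_i)}{t_1\cdots t_r}.$$

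Take $Q_i=M_iM_i^\top$. By the Cauchy–Binet formula, this coefficient equals $\|F\|^2$. Since $r!/r^r\ge e^{-r}$, there are $t_i>0$ such that $Q=\sum_it_iQ_i$ satisfies

$$\det Q\le2e^r\|F\|^2\,t_1\cdots t_r.$$

The matrix $Q$ is positive definite because $F\ne0$. Let $\mathcal E$ be the image of the unit ball under $Q^{1/2}$. Then

$$\mathrm{vol}(\mathcal E)\le2^r\sqrt{\det Q}\le6^r\|F\|\sqrt{t_1\cdots t_r}.$$

Consider a tag with $\gamma_j>0$, and a tuple that attains $\gamma_j$. The vectors $\mathbf z_i=\sqrt{t_i}\,M_i\hat{\mathbf x}_i$ lie in $\mathcal E$, because $t_iQ_i\preceq Q$. The simplex $\Delta_j$ with vertices $0,\mathbf z_1,\dots,\mathbf z_r$ therefore lies in $\mathcal E$, and

$$\mathrm{vol}(\Delta_j)=\gamma_j\|F\|\sqrt{t_1\cdots t_r}\,/\,r!.$$

Each $\mathbf z_i$ is a positive multiple of $V\mathbf x_i$, so $\mathrm{pos}_j(\mathbf z_i)\le k$. A tag that scores at least as high as $j$ at an interior point of $\Delta_j$ must do so at some $\mathbf z_i$. Hence $\mathrm{pos}_j\le rk$ throughout the interior.

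At any point, at most $rk$ tags have position at most $rk$, as one sees by considering the lowest-scoring of them. Thus $\sum_j\mathrm{vol}(\Delta_j)\le rk\,\mathrm{vol}(\mathcal E)$, which proves (4).

Since $|\langle f,\Phi\rangle|\le1$, inequality (4) and the assumption on $|\mathcal J|$ give

$$\mathrm E\sum_{l=1}^N\langle f,\Phi_l\rangle^2\le\frac{Nrk(6r)^r}{|\mathcal J|}\le\frac\lambda2.$$

With probability at least $1/2$, we therefore have $f^\top Gf\le2\lambda$. By Cauchy–Schwarz, $\langle f,\Phi\rangle^2\le(f^\top Gf)(\Phi^\top G^{-1}\Phi)$. On this event, line 3 removes every tuple with

$$\langle f,\Phi\rangle^2\ge3\lambda.\tag{5}$$

*3) Step 3: A normalizer exposes every hidden direction.* Say that a list $P$ of $r$ images *spans* $\nu=(H,A)$ if $M=VA^{-1}$ has rank $r$ and

$$\sum_{\mathbf x\in P}\langle\theta,\hat{\mathbf x}\rangle^2\ge\kappa\|\theta\|^2\quad\text{for all }\theta\text{ in the row space of }M.$$

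Let $B$ be a link with $\mu(B)\ge\delta$. We claim that, with probability at least $1/2$, line 1 produces from $B$ a normalizer $\nu$ with

$$\Pr_{P\sim\mu^r}(P\subseteq B\text{ and }P\text{ spans }\nu)\ge\Bigl(\frac{\mu(B)}{8d}\Bigr)^r.\tag{6}$$

Let $X$ be the part of the sample that lies in $B$, and let $\theta\in\mathbb R^h$ be any unit vector. By Theorem 2, the quantity $\langle\theta,\hat{\mathbf x}\rangle^2\in[0,1]$ has mean at least $1/(2h)$ on $X\cap H$. It is therefore at least $1/(4h)$ on a fraction at least $1/(4h)$ of $X\cap H$. So at least a fraction $1/(4d)$ of $X$ lies in

$$C_\theta=\{\mathbf x\in H:\langle\theta,A\mathbf x\rangle^2\ge\|A\mathbf x\|^2/(4d)\}.$$

Each such set is the intersection of a subspace with the solution set of a quadratic inequality. The class of all of them, over all $H$, $A$ and $\theta$, has VC dimension $O(d^2)$. By uniform convergence [20], with probability at least $3/4$ the sample frequencies of $B$ and of all sets $B\cap C_\theta$ are within $\delta/(16d)$ of their measures. If Theorem 2 also succeeds, then

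$$\mu(B\cap C_\theta)\ge\frac{\mu(B)}{8d}\quad\text{for every unit vector }\theta.\tag{7}$$

In particular, $\mu(H)\ge\delta/(8d)>1/\Lambda$. By (3), $V$ maps $H$ onto $\mathbb R^r$, so $M$ has rank $r$.

Let $\Pi$ be the orthogonal projection onto the row space of $M$. Draw the images of $P$ one at a time. Before each draw, choose a unit vector $\theta$ in this row space that is orthogonal to all earlier vectors $\Pi\hat{\mathbf x}$. By (7), with probability at least $(\mu(B)/(8d))^r$, every image falls in its set $B\cap C_\theta$.

In that case, each $\Pi\hat{\mathbf x}$ has squared distance at least $1/(4d)$ from the span of the earlier ones. On the row space, the operator $\sum_{\mathbf x\in P}(\Pi\hat{\mathbf x})(\Pi\hat{\mathbf x})^\top$ then has determinant at least $(4d)^{-r}$ and trace at most $r$. Its least eigenvalue is at least $\kappa$, which proves (6).

*4) Step 4: All $r$ positions can be exposed together.* Fix the current set $R$, with $\mu^r(R)\ge\alpha$. Step 3 alone is insufficient, because $R$ might avoid all tuples whose entries are exposed simultaneously. The links are designed to prevent this.

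Given $\nu_1,\dots,\nu_i$, let $\Omega_i$ be the set of arrays $(P_1,\dots,P_i,\mathbf x_{i+1},\dots,\mathbf x_r)$ such that $P_s$ spans $\nu_s$ for every $s\le i$, and

$$P_1\times\cdots\times P_i\times\{\mathbf x_{i+1}\}\times\cdots\times\{\mathbf x_r\}\subseteq R.$$

Write $|\Omega_i|$ for its probability when all images are drawn independently from $\mu$. We set $\Omega_i=\emptyset$ if the round is skipped before $\nu_i$ is obtained. Note that $|\Omega_0|=\mu^r(R)\ge\delta_0$. We show that

$$|\Omega_{i-1}|\ge\delta_{i-1}\quad\Longrightarrow\quad\Pr\bigl(|\Omega_i|\ge\delta_i\ \big|\ \nu_1,\dots,\nu_{i-1}\bigr)\ge\delta_i.\tag{8}$$

Let $\mathcal A$ be the set of $i$-anchors in which $P_s$ spans $\nu_s$ for all $s<i$. Then

$$|\Omega_{i-1}|=\mathrm E_\omega\bigl[\mathbf 1_{\mathcal A}(\omega)\,\mu(B(\omega))\bigr].$$

For a list $P$ of $r$ images, define

$$\varphi(P)=\Pr_\omega\bigl(\omega\in\mathcal A,\ P\subseteq B(\omega)\bigr),$$

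$$\psi(P)=\Pr_{\omega,\nu}\bigl(\omega\in\mathcal A,\ P\subseteq B(\omega),\ P\text{ spans }\nu\bigr),$$

where $\nu$ is computed from $B(\omega)$ as in line 1.

Anchors whose links have measure below $\delta_{i-1}/2$ contribute at most $\delta_{i-1}/2$ to $|\Omega_{i-1}|$. For the other anchors (6) applies, since $\delta_{i-1}/2\ge\delta$. Jensen's inequality gives

$$\mathrm E_P\,\psi(P)\ge\frac12\Bigl(\frac{\delta_{i-1}}{16d}\Bigr)^r.$$

By definition, $|\Omega_i|=\mathrm E_P[\varphi(P)\mathbf 1\{P\text{ spans }\nu_i\}]$. Both $\varphi(P)$ and $\Pr_{\nu_i}(P\text{ spans }\nu_i)$ are at least $\psi(P)$. Therefore

$$\mathrm E_{\nu_i}|\Omega_i|\ge\mathrm E_P\,\psi(P)^2\ge\frac14\Bigl(\frac{\delta_{i-1}}{16d}\Bigr)^{2r}\ge2\delta_i.$$

Since $|\Omega_i|\le1$, this proves (8). Also $\delta_i\le\delta_{i-1}^2$, so $|\Omega_r|\ge\delta$ holds with probability at least $\delta_1\cdots\delta_r\ge\delta^2$.

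*5) Step 5: Progress.* Suppose that $|\Omega_r|\ge\delta$. Every $M_i$ then has rank $r$, so $F\ne0$. The tensor $f$ lies in the tensor product of the row spaces of the $M_i$. For $(P_1,\dots,P_r)\in\Omega_r$, tensoring the $r$ spanning inequalities gives

$$\sum_{\bar{\mathbf x}\in P_1\times\cdots\times P_r}\langle f,\Phi(\bar{\mathbf x})\rangle^2\ge\kappa^r.$$

All $r^r$ tuples in this sum belong to $R$, and at least one satisfies (5). For a random array, each of these tuples has law $\mu^r$. By a union bound, the tuples of $R$ that satisfy (5) have measure at least $\delta/r^r$.

By Steps 2 and 4, a round that starts with $\mu^r(R)\ge\alpha$ decreases $\mu^r(R)$ by at least $\delta^3/(2r^r)$ in expectation. The set $R$ only shrinks, and the total decrease is at most one. The final set therefore satisfies

$$J\cdot\frac{\delta^3}{2r^r}\cdot\Pr\bigl(\mu^r(R)\ge\alpha\bigr)\le1.$$

This probability is thus at most $\alpha$, and $\mathrm E\,\mu^r(R)\le2\alpha$. ∎

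### C. From the Relation to a Tag Ranking

It is not enough to test a new image together with $r-1$ examples of a tag. Those examples may already be nearly dependent in the hidden space, in which case every image could pass. We instead select a longest sequence of examples that does not yet force membership in $R$.

Set

$$T=\lceil r/\varepsilon\rceil,\qquad K=\lceil T^r/\beta\rceil,\qquad\alpha=\beta/K^r,\qquad N=\lceil4T^rJd^r/\beta^2\rceil.$$

For $0\le i<r$, let $U_i$ be a list of $K^{r-i}$ independent tuples from $\mu^{r-i}$. Let $U_r$ contain only the empty tuple. A sequence $\mathbf s$ of $i\le r$ images is *free* if $(\mathbf s,\mathbf u)\notin R$ for every $\mathbf u\in U_i$.

---

**Algorithm 2** Shortlisting Tags

1. Draw $n=\lceil rm/\varepsilon\rceil$ examples. Let $n_j$ be the number with tag $j$, and let $S_j$ consist of the first $\min(n_j,T)$ of their images.
2. Put $\mathcal J=\{j:n_j\ge r\}$. If $|\mathcal J|\le\beta m$, return $\mathcal J$ as the shortlist of every image and stop.
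3. Draw $JN$ tags independently and uniformly from $\mathcal J$. Use the first $r$ images of each as a tag tuple. Run Algorithm 1 and draw the lists $U_i$, using fresh examples, with their tags discarded, as draws from $\mu$.
4. For each $j$, find a longest free sequence $\mathbf s_j$ of distinctly indexed members of $S_j$, if one exists.

**Output:** $\mathcal L(\mathbf x)$ consists of

- the tags drawn in line 3;
- the tags with $n_j\ge n/(\beta m)$;
- the tags for which $\mathbf s_j$ exists, has length below $r$, and $(\mathbf s_j,\mathbf x)$ is not free.

---

*Proof of Theorem 1:* We prove the bounds $10\varepsilon$ and $4\beta m$ using at most $n+m$ examples. Applying this with $\varepsilon/10$ and $\beta/10$, and enlarging $c_r$, gives the statement.

*1) Step 1: Parameters and independence.* The recursion for $\delta_i$ gives $\delta\ge(\alpha/(64d)^2)^{(2r)^r}$. Hence $T^r$, $K^r$, $J$, $N$, $n_0$, $\Lambda$ and $1/\lambda$ are all at most $(d/\beta)^{(2r)^{O(r)}}$. For a suitable $c_r=(2r)^{O(r)}$, condition (2) implies that these quantities are at most $m$, that line 3 uses at most $m$ fresh examples, and that

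$$\beta m\ge\frac{2Nrk(6r)^r}\lambda,\qquad(JN)^2\le\beta^2m.\tag{9}$$

The tests involve only the matrices $\Phi\Phi^\top$, which are rational. Earlier rounds influence a normalizer only by selecting its input images, so bit lengths do not compound. All computations, including the exhaustive search in line 4, thus take time polynomial in $m$ and $b$.

Condition on the tags of the $n$ examples, and suppose that $|\mathcal J|>\beta m$. The images are then independent, each with the law $\mu_j$ of its tag. Consider an ideal experiment in which every draw in line 3 receives $r$ new images from $\mu_j$. Theorem 3 applies to it by (9), and $R$ is independent of all the sets $S_j$.

The output does not depend on $\mathbf s_j$ when $j$ is drawn in line 3. The real and ideal outputs can therefore be coupled to agree unless some tag is drawn twice. By (9), this has probability at most $\beta$. We analyze the ideal experiment and add this error.

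*2) Step 2: The shortlist is short.* The first two parts of $\mathcal L(\mathbf x)$ contain at most $\beta m$ tags each. For the third, fix $R$ and a sequence $\mathbf s$ of length $i<r$. Let

$$\pi=\Pr_{\mathbf u\sim\mu^{r-i}}\bigl((\mathbf s,\mathbf u)\in R\bigr).$$

The sequence $\mathbf s$ is free with probability $(1-\pi)^{K^{r-i}}$. For $\mathbf x\sim\mu$, the sequence $(\mathbf s,\mathbf x)$ fails to be free with probability at most $K^{r-i-1}\pi$. The first event depends only on $U_i$, and the second only on $\mathbf x$ and $U_{i+1}$. Both occur with probability at most

$$K^{r-i-1}\,\pi\,e^{-\pi K^{r-i}}\le1/K.$$

Each $S_j$ gives at most $T^r$ sequences of length below $r$. A tag therefore enters the third part with probability at most $\beta$. Including the coupling error, $\mathrm E|\mathcal L(\mathbf x)|\le4\beta m$.

*3) Step 3: The shortlist contains $y$.* If $y=j$ is omitted, then one of the following events occurs.

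(a) *The empty sequence is not free.* By Theorem 3, this has probability at most $K^r\cdot2\alpha=2\beta$.

(b) *We have $p_j>2/(\beta m)$ but $n_j<n/(\beta m)$.* This event is bounded below.

(c) *We have $p_j\le2/(\beta m)$, and $\mathbf s_j$ has length $r$.* Then $j\in\mathcal J$, and one of at most $T^r$ tuples with law $\mu_j^r$ lies outside $R$. Summing over $j\in\mathcal J$ and using Theorem 3 bounds the probability by

$$\frac2{\beta m}\cdot T^r\cdot|\mathcal J|\cdot\frac{2Jd^r}{N+1}\le\beta.$$

(d) *The sequence $\mathbf s_j$ has length below $r$, and $(\mathbf s_j,\mathbf x)$ is free.* Consider the collection formed by $S_j$ and $\mathbf x$. Call a member *essential* if deleting it decreases the greatest length of a free sequence. In this event $\mathbf x$ is essential. Every essential member belongs to any fixed longest free sequence, so there are at most $r$ of them. Given $y=j$, the members are independent draws from $\mu_j$, independent of $R$ and the lists $U_i$. By symmetry, the event has conditional probability at most $r/(|S_j|+1)$.

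Including the coupling error, the probability of omitting $y$, given the training tags, is at most

$$4\beta+\sum_jp_j\frac r{\min(n_j,T)+1}+\sum_{j:\,p_j>2/(\beta m)}p_j\,\mathbf 1\{n_j<np_j/2\}.\tag{10}$$

This bound also holds if the algorithm stops in line 2, because an omitted tag then has $n_j<r$. The bound on the size of the shortlist is immediate in that case.

Finally, average over the training tags. Each $n_j$ is binomial, so $\mathrm E[1/(n_j+1)]\le1/(np_j)$. Chebyshev's inequality gives $\Pr(n_j<np_j/2)\le4/(np_j)$. The expectation of (10) is therefore at most

$$4\beta+\frac rT+\frac{rm}n+\frac{4m}n\le10\varepsilon.\qquad∎$$

## IV. The Number of Training Images

### A. A Matching Lower Bound

A standard argument with unseen examples shows that the number of images in Theorem 1 cannot be improved, even with unlimited computation.

***Theorem 5:*** Let $3\le r\le d$, $m\ge8$ and $0<\varepsilon\le1/8$. For every learner that uses at most $rm/(150\varepsilon)$ examples, there is a distribution satisfying (1), with $k=1$ and $b=O(r\log(rm))$, on which its ranking error exceeds $\varepsilon$.

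*Proof:* Put $s=\lfloor(r-1)/2\rfloor\ge r/4$. Use the images $\mathbf x_t=(1,t,\dots,t^{2s})$, padded with zeros, for $t=0,1,\dots,s(m-1)$. Give $\mathbf x_0$ probability $1-8\varepsilon$ and tag $m$. Spread the remaining probability uniformly over the other images.

Divide these other images into $s$ groups of size $m-1$. Match each group to the tags $1,\dots,m-1$ by an independent uniform bijection. If $I_j$ is the set of indices assigned to tag $j$, let this tag score $\mathbf x_t$ by

$$-\prod_{t'\in I_j}(t-t')^2.$$

These scores are linear in $\mathbf x_t$ and define a matrix of rank at most $2s+1\le r$. Each image gives its own tag score zero and every other tag a negative score.

Each image other than $\mathbf x_0$ appears in the sample with probability at most $1/4$. Let $u$ be the number of unseen images in a group, so that $\mathrm Eu\ge3(m-1)/4$. Given the sample, the tag of an unseen image is uniform among the $u$ unmatched tags of its group. On average, at least $(u-1)/2$ tags precede it. By Jensen's inequality, the ranking error averaged over the bijections is at least

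$$8\varepsilon\,\frac{\mathrm E[u(u-1)]}{2m(m-1)}\ge3\varepsilon\,\frac{3(m-1)/4-1}m>\varepsilon.$$

Some choice of the bijections attains this bound. ∎

### B. Tag Spaces of Any Size

We now return to the complete annotations of [1]. Each image comes with its set $Y$ of relevant tags, where $1\le|Y|\le k\le m/2$. Assume that some matrix of rank at most $r$ scores every tag in $Y$ strictly above every other tag. The *pairwise error* is the expected fraction of the $|Y|(m-|Y|)$ pairs of a relevant and an irrelevant tag that are misordered.

***Corollary 6:*** Fix $r$, and let $0<\varepsilon\le1/2$. In this setting, pairwise error at most $\varepsilon$ is achievable in time polynomial in $m$, $d$, $b$ and $1/\varepsilon$ from

$$O(rm/\varepsilon)+k\log(2k)\,(d/\varepsilon)^{O(c_r)}$$

images.

*Proof:* Suppose first that $m\ge k(4d/\varepsilon)^{c_r}$. Choose $y$ uniformly from $Y$, so that (1) holds. Apply Theorem 1 with both parameters equal to $\varepsilon/4$. The pairwise error is at most twice the ranking error, since $|Y|\le m/2$.

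Otherwise, use linear programming to find any matrix that orders all training pairs correctly. On $n$ images, the mistakes of a matrix are determined by the signs of at most $nm^2$ linear functions of its $dm$ entries. The class of mistake sets therefore has VC dimension $O(dm\log m)$. By the realizable learning bound [20], $O(dm\log m\,\log(1/\varepsilon)/\varepsilon)$ images suffice. This is within the second term of the stated bound. ∎

For fixed $r$ and $k$, the number of images is thus a term linear in $m$ plus a term independent of $m$. An efficient learner need not pay for the product $dm$.

## V. Conclusion

We have shown that low rank alone permits efficient tag ranking from a few images per tag, provided that the observed tags are correct and $m\ge k(d/\varepsilon)^{c_r}$. In this regime $O(rm/\varepsilon)$ images suffice in polynomial time, with one observed tag per image and no margin. For $r\ge3$, this number is optimal up to an absolute constant.

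The result is theoretical. The exponent $c_r=(2r)^{O(r)}$ makes the algorithm impractical, and its output is a shortlist rule rather than a low-rank matrix. It controls the fraction of tags placed before a relevant one, but does not identify the exact top $k$. Three questions remain open: whether $c_r$ can be made polynomial in $r$, whether the shortlist can have size independent of $m$, and whether a constant rate of incorrect tags can be tolerated.
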